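# The simulation cost of likelihood inference for implicitly defined models with bounded posterior covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a latent process can only be simulated, Monte Carlo averaging recovers the likelihood of $n$ noisy observations at a cost exponential in $n$. Metamodels for the simulated log-likelihood are far cheaper, but they are biased. We determine the cost of removing this bias when the measurement error is Gaussian. Our only assumption on dependence is a bound on the posterior covariance of the latent process. No Markov property, dependence graph or latent density is required. We prove that $n^{\Theta(\log n)}$ simulations are necessary and sufficient to recover the likelihood of data generated by the model. The upper bound follows from a dimension-free stability inequality, which also shows that moments of order $O(\log n)$ determine the distribution of the data. A least squares metamodel recovers the likelihood in quasi-polynomial time. Conversely, there are consistently estimable parameters that no method can estimate from polynomially many simulations.

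**keywords:** simulation-based inference, implicitly defined model, Jensen bias, minimax rate, curse of dimensionality

## 1 Introduction

An implicitly defined model specifies the law $P_\theta$ of a process $X$ through a program that draws from it [11]. We study the case where $X\in\mathbb R^n$ is observed with error,
$$Y=X+e,\qquad e\sim\mathcal N(0,I_n).$$
Here $n$ counts all scalar observations, over time and space together, and one simulation returns one draw of the whole vector $X$. Writing $g$ for the measurement density, the likelihood is
$$L(\theta;y)=\int g(y|x)\,dP_\theta(x).$$

The average of $g(y|X)$ over simulations is unbiased for $L(\theta;y)$, which makes pseudo-marginal inference possible [1]. Chatterjee and Diaconis [7] showed that this average becomes accurate when the logarithm of the number of draws reaches the divergence of the posterior of $X$ from its prior; see also [4]. That divergence is typically of order $n$. Particle filters avoid the exponential cost for Markov processes with low dimensional states, but it returns as the state dimension grows [3].

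Ionides et al. [18] and Park [22] instead fit a quadratic metamodel to simulated log-likelihoods such as $\ell^S(\theta;y)=\log g(y|X)$. Park developed the sampling theory of the mean function $\mu(\theta;y)=\mathbb E\,\ell^S(\theta;y)$. This function differs from the log-likelihood by a *Jensen bias*, so the resulting inference concerns a *simulation-based proxy* for the true parameter. Park describes a choice between scalable methods that may be biased and exact methods that do not scale. The following example shows how much the bias can hide.

**Example 1.** Let $P_\theta(x)\propto\exp(\theta x^\top Ax/2)$ on $\{-1,1\}^n$, where $0\preceq A\preceq I_n$ and $0\le\theta\le1/2$. The analyst has the simulator but is told neither $A$ nor the form of $P_\theta$. Since $\mathbb EX=0$ and $|X|^2=n$, the function $\mu(\theta;y)$ does not depend on $\theta$. All information about the parameter lies in the Jensen bias.

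In this paper we find how many simulations are needed to recover the likelihood itself. We consider every simulator whose posterior covariance matrices have bounded operator norm (Assumption 1). Let $\mathcal E(n,M)$ be the minimax Kullback–Leibler risk for estimating the joint density of all $n$ observations from $M$ simulations. Our main result is that, for large $n$ and $\log M\le n^{1/5}$,
$$c\sqrt n\,M^{-6/\log n}\ \le\ \mathcal E(n,M)\ \le\ C\,n\,M^{-c/\log n}.\tag{1}$$
Thus the cost is $n^{\Theta(\log n)}$. Exponential cost can be avoided throughout this class, and polynomial cost cannot be achieved.

Earlier guarantees in high dimensions rely on more specific structure. Block particle filters [24, 21] need a known local geometry and retain a bias from the block boundaries. Neural surrogates for the distribution of $Y$ [10] need no such input, but they face a density estimation problem in $n$ dimensions. For general Gaussian convolutions, the known risk bounds are at least exponential in $n$ [16, 25]. Even the entropy of $Y$ can require exponentially many draws [16].

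The closest positive results are those of Gatmiry, Kelner and Lee [15] and Chen, Kontonis and Shah [8], who learn Gaussian mixtures by piecewise polynomial regression of the score. The quasi-polynomial bound in [15] covers latent laws supported on a small number of balls of bounded radius. A process with fluctuations of order one in each of $n$ coordinates is not of this form. Quasi-polynomial bounds also arise from complex interpolation, which needs a zero-free region for the partition function [2]. We assume no such region. To our knowledge, no subexponential bound was previously known for our class, even for strongly log-concave latent laws.

Our approach has two steps. First, if the error variance is inflated to order $n$, plain Monte Carlo estimates the distribution of the data accurately. Second, two weakly dependent models that agree at this noise level must also agree at the actual one. We prove the second step by adapting Poon's frequency function method for parabolic equations [23]. Klartag and Putterman [19] proved a closely related monotonicity for conditional expectations under one log-concave measure. We apply the method to the difference between the posterior means of two models. This controls their Kullback–Leibler divergence without passing through a likelihood ratio, whose variance can be exponentially large.

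Section 2 introduces the assumption and the stability inequality. Section 3 constructs two likelihood estimators, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the supplementary text.

## 2 Weakly dependent implicit models

Section 2.1 defines the class of simulators. Section 2.2 compares two members of the class across noise levels.

### 2.1 Tempered likelihoods

For a law $P$ on $\mathbb R^n$, $t\ge0$ and $y\in\mathbb R^n$, put
$$Z_t(y)=\int e^{y\cdot x-t|x|^2/2}\,dP(x),\qquad dP_{t,y}(x)=\frac{e^{y\cdot x-t|x|^2/2}}{Z_t(y)}\,dP(x).$$
Up to a known factor, $Z_t(ty)$ is the tempered likelihood $\mathbb E\,g(y|X)^t$. The mean and covariance of $P_{t,y}$ are
$$m_t(y)=\nabla\log Z_t(y),\qquad \Sigma_t(y)=\nabla^2\log Z_t(y).$$

Let $\xi_t=tX+W_t$, where $W$ is an independent Brownian motion. Then $\xi_t/t$ is an observation of $X$ with error variance $1/t$, and $\xi_1$ is distributed as $Y$. The posterior of $X$ given $\xi_t=y$ is $P_{t,y}$. For $t>0$, the law $\nu_t$ of $\xi_t$ has density $Z_t\varphi_t$, where $\varphi_t$ is the $\mathcal N(0,tI_n)$ density. We write $p=Z_1\varphi_1$ for the density of $Y$, and add a superscript when the latent law must be named.

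**Assumption 1.** There is a constant $\kappa\ge1$ such that $|\mathbb EX|^2\le\kappa n$ and, for all $t\in[0,2]$ and $y\in\mathbb R^n$,
$$Z_t(y)<\infty,\qquad\Sigma_t(y)\preceq\kappa I_n.$$

We denote the set of these laws by $\mathcal C_n(\kappa)$. Throughout, $n\ge2$, and $C,c$ are positive constants depending only on $\kappa$.

Assumption 1 says that weighted sums of the latent variables have posterior variances of the order they would have under independence. Conditions of this type are used to prove concentration and rapid mixing [13, 9].

**Example 2.** The covariance bound holds in the following cases.

1. *Strongly log-concave laws.* If the negative log density has Hessian at least $\kappa^{-1}I_n$, the bound follows from the Brascamp–Lieb inequality [5]. This covers the Gaussian examples of [22] when their covariance is bounded.
2. *Mixing Markov chains.* Let $X_i\in[-b,b]$ be a function of the $i$-th state of a chain with transition densities in $[\delta,1/\delta]$. Every tilted chain has a Doeblin constant of at least $\delta^2$. Its covariances are therefore at most $b^2(1-\delta^2)^{|i-j|}$ in absolute value, and $\Sigma_t\preceq2b^2\delta^{-2}I_n$.
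3. *Weak interactions on any network.* Let $X\in[-b,b]^n$ have density $e^V$ with respect to a product measure, with $V$ bounded. Let $\Delta_{ij}$ be the largest mixed second difference of $V$ in coordinates $i\ne j$, and suppose $\sum_{j\ne i}\Delta_{ij}\le4(1-\delta)$ for each $i$. The Dobrushin coefficients of every tilt are at most $\Delta_{ij}/4$, so Föllmer's covariance estimate [14] gives $\Sigma_t\preceq b^2\delta^{-1}I_n$.
4. *Example 1.* The spectral gap bound of [12] gives $\Sigma_t\preceq2I_n$.

The class is also closed under independent products and orthogonal transformations. Its members therefore need not be local in the observed coordinates.

### 2.2 Stability across noise levels

Write $K_t(P,Q)=\mathrm{KL}(\nu_t^P\Vert\nu_t^Q)$. Then $K_1(P,Q)$ is the expected loss in total log-likelihood from using $Q$ in place of $P$. Adding noise can only decrease the divergence. The next result limits how fast it can decrease.

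**Proposition 1.** *For $P,Q\in\mathcal C_n(\kappa)$ and $0<\tau\le1$,*
$$\frac{K_1(P,Q)}{n}\le C\left\{\frac{K_\tau(P,Q)}{n\tau}\right\}^{\alpha(\tau)},\qquad\alpha(\tau)=\frac{e^{-2\kappa}}{5\log(2/\tau)}.$$

Neither the constant nor the exponent depends on $n$. Letting $\tau\to0$ gives a statement about moments.

**Corollary 1.** *If $P,Q\in\mathcal C_n(\kappa)$ have the same mixed moments of all orders up to $k$, then $K_1(P,Q)\le Cne^{-ck}$.*

Both results are proved in Section S2. Moment comparisons for general mixing laws, such as those in [28], need $k$ to exceed the squared radius of the support. Here that would be of order $n$, whereas Corollary 1 needs only $k=O(\log n)$.

## 3 Estimation of the likelihood

### 3.1 A minimum distance estimator

Define
$$d_\tau(P,Q)^2=\int(Z_\tau^P-Z_\tau^Q)^2\varphi_\tau\,dy=\iint e^{\tau x\cdot x'}\,d(P-Q)(x)\,d(P-Q)(x').\tag{2}$$
Set $\tau=1/(4\kappa n)$, and let $P_M$ be the empirical law of $M$ simulations. Choose $\hat P\in\mathcal C_n(\kappa)$ to minimize $d_\tau(\cdot,P_M)$ to within $M^{-1/2}$. The class is separable under $d_\tau$, so a measurable choice is the first suitable member of a fixed dense sequence. This is a minimum kernel discrepancy estimator in the sense of [6]. Put $\hat p=p^{\hat P}$.

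**Proposition 2.** *For every $P\in\mathcal C_n(\kappa)$ and $M\ge1$,*
$$\mathbb E\,\mathrm{KL}(p\Vert\hat p)\le CnM^{-c/\log n}.$$

With $M=n^a$, the loss per observation is at most $Ce^{-ca}$. With $M=n^{C\log n}$, the total loss vanishes.

For parameter inference, apply the estimator at each point of a finite grid $\Theta_0$ and write $\hat L(\theta;y)=\hat p_\theta(y)$.

**Corollary 2.** *Suppose that $P_\theta\in\mathcal C_n(\kappa)$ for $\theta\in\Theta_0$. Let $0<\epsilon<1$, and use $M$ simulations per grid point, where*
$$\log M\ge C\log n\,\log(n|\Theta_0|/\epsilon).$$
*If $Y$ is generated at any parameter value $\theta_0$, independently of the simulations, then*
$$\mathbb E\max_{\theta\in\Theta_0}\frac{|\hat L(\theta;Y)-L(\theta;Y)|}{L(\theta_0;Y)}\le\epsilon.\tag{3}$$

Section S2 contains the proofs. By Markov's inequality, two statements hold together with probability at least $1-\sqrt\epsilon$. At every grid point where $L(\theta;Y)\ge\epsilon^{1/4}L(\theta_0;Y)$, the relative error is at most $\epsilon^{1/4}$. At every other grid point, $\hat L(\theta;Y)\le2\epsilon^{1/4}L(\theta_0;Y)$.

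For a bounded parameter space of fixed dimension, both $\epsilon$ and the mesh can be any negative power of $n$ at total cost $n^{O(\log n)}$. Likelihood ratios near the maximum are then recovered with vanishing error, and no proxy is involved.

These bounds are preserved when a known random transformation is applied to $Y$, because divergences and $L^1$ distances can only decrease. They therefore cover censored, probit and missing observations.

### 3.2 A least squares metamodel

The minimization in Section 3.1 is not an efficient computation. An explicit method follows from the fact that posterior means are nearly polynomials of low degree.

**Proposition 3.** *Let $P\in\mathcal C_n(\kappa)$, $t\in[0,1]$ and $k\ge1$. Each coordinate of $m_t$ is within $C\exp(-ck^{1/3})$, in $L^2(\nu_t)$, of a polynomial of degree less than $k$.*

Algorithm 1 estimates these polynomials by regression, as in [15], and assembles them into a simulated log-likelihood.

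---

**Algorithm 1.** A simulated log-likelihood with vanishing bias

**Input:** data $y$; degree bound $k$; number of steps $R$; simulations $X^1,\dots,X^M$.

1. Put $t_j=j/R$ and $b=M^{1/4}$. Generate $\xi^l_{t_j}=t_jX^l+W^l_{t_j}$ for each simulation.
2. For each $j<R$, regress every coordinate of $X^l$, truncated to $[-b,b]$, on the polynomials of degree less than $k$ in $\xi^l_{t_j}$. Truncate the fitted functions to $[-b,b]$, and call the resulting vector function $\hat m_j$.
3. Draw a Brownian bridge $0=y_0,y_1,\dots,y_R=y$ at the times $t_j$.

**Output:**
$$\tilde\ell(y)=\log\varphi_1(y)+\sum_{j=0}^{R-1}\Big\{\hat m_j(y_j)\cdot(y_{j+1}-y_j)-\frac{|\hat m_j(y_j)|^2}{2R}\Big\}.$$

---

**Proposition 4.** *Let $P\in\mathcal C_n(\kappa)$ and $0<\epsilon<1$. Take $k=\lceil C\log^3(n/\epsilon)\rceil$, $R=\lceil\kappa n/\epsilon\rceil$ and $M=(n+1)^{8k}$. For independent data $Y\sim p$,*
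$$0\le\mathbb E\{\log p(Y)-\tilde\ell(Y)\}\le\epsilon,\qquad\int\mathbb E\,|e^{\tilde\ell(y)}-p(y)|\,dy\le\sqrt{2\epsilon}.$$
*The algorithm uses $n^{O(\log^3(n/\epsilon))}$ arithmetic operations.*

Propositions 3 and 4 are proved in Section S3. The proof of Corollary 2 uses only an $L^1$ bound, so (3) can also be achieved in quasi-polynomial time.

## 4 Lower bounds on the number of simulations

Define
$$\mathcal E(n,M)=\inf_{\hat p}\ \sup_{P\in\mathcal C_n(\kappa)}\mathbb E\,\mathrm{KL}(p\Vert\hat p),$$
where $\hat p$ ranges over all density estimators based on $M$ simulations.

**Proposition 5.** *If $\kappa\ge3$, $n$ is sufficiently large and $\log M\le n^{1/5}$, then $\mathcal E(n,M)\ge c\sqrt n\,M^{-6/\log n}$.*

Propositions 2 and 5 give (1). Solving its two inequalities for $M$ yields the simulation cost.

**Corollary 3.** *Let $\kappa\ge3$, let $n$ be sufficiently large, and let $\exp(-n^{1/6})\le\epsilon\le1$. The least $M$ with $\mathcal E(n,M)\le\epsilon$ satisfies*
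$$c\log n\,\log(n/\epsilon)\le\log M\le C\log n\,\log(n/\epsilon).$$

Estimating one parameter might be much easier than estimating a likelihood. The next result shows that, in the worst case, it is not.

**Proposition 6.** *There are families $\mathcal F_n$ of models $\{P_\theta:|\theta|\le1/2\}\subset\mathcal C_n(3)$ with the following properties.*

1. *For each model in $\mathcal F_n$, an estimator that knows the model has mean squared error $O(n^{-1/4})$, uniformly in the model and in $\theta_0$.*
2. *Consider any estimator that sees $Y$ and makes at most $n^{(\log n)/25}$ simulations at adaptively chosen parameter values. For some model in $\mathcal F_n$ and some $\theta_0\in\{-1/2,1/2\}$,*
$$\mathsf P(|\hat\theta-\theta_0|\ge1/2)\ge1/2-o(1).$$

Propositions 5 and 6 are proved in Section S4. In Proposition 6 the model is correctly specified, and the estimator sees every simulated latent vector. The bound therefore applies to metamodels, approximate Bayesian computation, indirect inference and neural surrogates alike.

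## 5 Discussion

Both sides of the trade-off described in [22] can now be made precise for the class $\mathcal C_n(\kappa)$. Every method with a polynomial simulation budget fails for some estimable parameter. On the other hand, $n^{O(\log n)}$ simulations recover the likelihood without any knowledge of the dependence structure.

Our guarantees concern data generated by the model, and this restriction is necessary. Let $P=\mathcal N(0,I_n)$, and let $Q$ have density $1+\frac12\operatorname{sgn}(\bar x)1\{|\bar x|>1\}$ with respect to $P$, where $\bar x$ is the coordinate average. Both laws belong to $\mathcal C_n(3)$, and distinguishing them takes exponentially many simulations. Yet their likelihood ratio at $y=(4,\dots,4)$ tends to $3/2$.

The results describe a rate and do not yet give a practical method. In particular, our bound on $\log M$ depends exponentially on $\kappa$. We leave three questions open. First, can the optimal simulation count be attained in time $n^{O(\log n)}$? Second, does a covariance bound for typical data suffice? Third, does Proposition 1 have an analogue for Poisson or binomial measurements?

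# Supplementary text

## S1 A frequency inequality

Fix $P\in\mathcal C_n(\kappa)$. Since $\nabla^2\log Z_t\preceq\kappa I_n$, each $P_{t,y}$ is sub-Gaussian about its mean with variance proxy $\kappa$. Also $|m_t(y)|\le|m_t(0)|+\kappa|y|$. Thus every moment of $P_{t,y}$ has polynomial growth in $y$, uniformly for $t\in[0,2]$.

Call a smooth function of $(t,y)$ *tame* if it and each of its derivatives have such growth. The derivatives of $\log Z$ are polynomials in the moments of $P_{t,y}$, so $\log Z$ is tame. All moments of $\nu_t$ are bounded on $[0,2]$. These facts justify the differentiations under the integral and the integrations by parts below.

We write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(\nu_t)$, using the Euclidean norm on vectors and tensors. Define
$$\mathcal D=\partial_t+\tfrac12\Delta+m_t\cdot\nabla,\qquad\mathcal L=\Delta+(m_t-y/t)\cdot\nabla.$$
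Because $(\partial_t+\frac12\Delta)Z=0$ and $\partial_t\varphi_t=\frac12\Delta\varphi_t$, every tame $f$ satisfies
$$\frac{d}{dt}\int f\,d\nu_t=\int\varphi_t\,(\partial_t+\tfrac12\Delta)(Zf)\,dy=\int\mathcal Df\,d\nu_t.\tag{4}$$
The operator $\mathcal L$ satisfies $\langle f,\mathcal Lh\rangle_t=-\langle\nabla f,\nabla h\rangle_t$.

**Lemma S1.** *Let $T\le2$, and let $w:[0,T]\times\mathbb R^n\to\mathbb R^q$ be tame with $|\mathcal Dw|\le\lambda|w|$. Put $H(t)=\|w\|_t^2$. Then $e^{2\lambda t}H(t)$ is nondecreasing. For $0<t_1<t_2<t_3\le T$,*
$$H(t_2)\le e^{4\lambda}(t_3/t_2)^{2\lambda^2}H(t_1)^{\alpha}H(t_3)^{1-\alpha},\tag{5}$$
*where*
$$\alpha=\frac{\beta}{1+\beta},\qquad\beta=e^{-2\kappa}\,\frac{\log(t_3/t_2)}{\log(t_2/t_1)}.$$

*Proof.* We may assume $H>0$, by appending a constant coordinate to $w$ and later letting it tend to zero. Put
$$r=\mathcal Dw,\qquad G=\|\nabla w\|_t^2,\qquad S=\sum_{a=1}^q\int\nabla w_a^\top\Sigma_t\nabla w_a\,d\nu_t\le\kappa G.$$
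We have $\mathcal D|w|^2=2w\cdot r+|\nabla w|^2$ and $\mathcal D\nabla w_a=\nabla r_a-\Sigma_t\nabla w_a$. Hence (4) gives
$$H'=G+2\langle w,r\rangle_t,\qquad G'=\|\nabla^2w\|_t^2-2\langle\mathcal Lw,r\rangle_t-2S.$$
The first identity implies $H'\ge-2\lambda H$, which is the monotonicity claim.

The negative log density of $\nu_t$ has Hessian $I_n/t-\Sigma_t$. Integrating by parts twice gives Bochner's identity,
$$\|\mathcal Lw\|_t^2=\|\nabla^2w\|_t^2+G/t-S.$$
With $v=r-\mathcal Lw$, it follows that
$$G'=\|v\|_t^2-\|r\|_t^2-G/t-S.$$
Moreover, $G=\langle w,v\rangle_t-\langle w,r\rangle_t$ and $H'=\langle w,v\rangle_t+\langle w,r\rangle_t$. Therefore
$$GH'\le\langle w,v\rangle_t^2\le H\|v\|_t^2.$$
The frequency $F=tG/H$ consequently satisfies
$$F'=\frac GH+\frac{tG'}H-\frac{tGH'}{H^2}\ \ge\ -\frac{t(\|r\|_t^2+S)}H\ \ge\ -\lambda^2t-\kappa F.$$
Integrating, we obtain $F(s)\le e^{2\kappa}\{F(t)+2\lambda^2\}$ whenever $s\le t$.

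Let $F_*=\min_{[t_2,t_3]}F$. Since $|(\log H)'-F/t|\le2\lambda$,
$$\log\frac{H(t_2)}{H(t_1)}\le e^{2\kappa}(F_*+2\lambda^2)\log\frac{t_2}{t_1}+4\lambda,\qquad F_*\log\frac{t_3}{t_2}\le\log\frac{H(t_3)}{H(t_2)}+4\lambda.$$
Multiply the first inequality by $\beta$, substitute the second, and divide by $1+\beta$. This gives (5). ∎

## S2 Proofs for Sections 2.2 and 3.1

**Proof of Proposition 1.** Use the norms and the operator $\mathcal D$ associated with $P$, and put $w=m^Q-m^P$. For either law,
$$(\partial_t+\tfrac12\Delta)\log Z=-\tfrac12|m|^2,\qquad(\partial_t+\tfrac12\Delta)m=-\Sigma m.$$
It follows that
$$\mathcal Dw=-\Sigma^Qw,\qquad\mathcal D\log(Z^P/Z^Q)=\tfrac12|w|^2.$$
The first equation shows that Lemma S1 applies with $\lambda=\kappa$.

For independent $X\sim P$ and $X'\sim Q$, convexity of the divergence gives
$$K_t\le\tfrac t2\mathbb E|X-X'|^2\le3\kappa nt.\tag{6}$$
Thus $K_t\to0$ as $t\to0$, and (4) yields the mismatched estimation identity [27]
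$$K_t=\frac12\int_0^tH(s)\,ds.\tag{7}$$
Since $e^{2\kappa t}H(t)$ is nondecreasing, (6) and (7) imply
$$K_1\le\tfrac12e^{2\kappa}H(1),\qquad H(\tau/2)\le4e^\kappa K_\tau/\tau,\qquad H(3/2)\le4e^\kappa K_2\le24\kappa e^\kappa n.$$

Apply (5) at the times $(\tau/2,1,3/2)$. We obtain $K_1\le Cn\{K_\tau/(n\tau)\}^\alpha$. Here $\beta\le1$, so $\alpha\ge\beta/2\ge\alpha(\tau)$. By (6), replacing $\alpha$ by $\alpha(\tau)$ costs a factor of at most $3\kappa$. ∎

**Lemma S2.** *If $P,Q\in\mathcal C_n(\kappa)$ and $0<\tau\le1/(4\kappa n)$, then $\mathbb E_Pe^{\tau|X|^2}\le3$ and $K_\tau(P,Q)\le2d_\tau(P,Q)$.*

*Proof.* Put $u=\mathbb E_PX$. Jensen's inequality, the bound $\mathbb E|X|^2\le2\kappa n$ and Assumption 1 give
$$y\cdot u-\tfrac14\le\log Z_\tau(y)\le\log Z_0(y)\le y\cdot u+\tfrac\kappa2|y|^2.\tag{8}$$
For $\zeta\sim\mathcal N(0,I_n)$, a Gaussian integral now shows that
$$\mathbb Ee^{\tau|X|^2}=\mathbb EZ_0(\sqrt{2\tau}\,\zeta)\le(1-2\kappa\tau)^{-n/2}\exp\Big(\frac{\tau|u|^2}{1-2\kappa\tau}\Big)\le\sqrt{2e}<3.$$
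By (8), the norm of $\log Z_\tau$ in $L^2(\varphi_\tau)$ is at most $\frac12+\frac14+\frac{\sqrt3}8<1$, for either law. The Cauchy–Schwarz inequality then gives
$$K_\tau(P,Q)+K_\tau(Q,P)=\int(Z^P_\tau-Z^Q_\tau)\log\frac{Z_\tau^P}{Z_\tau^Q}\,\varphi_\tau\,dy\le2d_\tau(P,Q).\qquad∎$$

**Proof of Corollary 1.** For small $\tau$, Lemma S2 justifies expanding the exponential in (2):
$$d_\tau(P,Q)^2=\sum_{j>k}\frac{\tau^j}{j!}\,\big|\mathbb E_PX^{\otimes j}-\mathbb E_QX^{\otimes j}\big|^2.$$
Hence $K_\tau/(n\tau)\le A\tau^{(k-1)/2}$, where $A$ does not depend on $\tau$. As $\tau\to0$, we have $A^{\alpha(\tau)}\to1$ and $\tau^{\alpha(\tau)}\to\exp(-e^{-2\kappa}/5)$. Proposition 1 gives the claim. ∎

**Proof of Proposition 2.** The function $Z_\tau^{P_M}$ is an average of independent elements of $L^2(\varphi_\tau)$ with mean $Z_\tau^P$. Thus
$$\mathbb E\,d_\tau(P_M,P)^2\le M^{-1}\mathbb Ee^{\tau|X|^2}\le3/M.$$
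By construction, $d_\tau(\hat P,P)\le2d_\tau(P_M,P)+M^{-1/2}$. Lemma S2 therefore gives $\mathbb EK_\tau(P,\hat P)\le10M^{-1/2}$. By Proposition 1 and Jensen's inequality,
$$\mathbb EK_1(P,\hat P)\le Cn\,(40\kappa M^{-1/2})^{\alpha(\tau)}.$$
Finally, $\alpha(\tau)=e^{-2\kappa}/\{5\log(8\kappa n)\}\ge c/\log n$. ∎

**Proof of Corollary 2.** The density of $Y$ cancels the denominator in (3). The left side is therefore at most $\sum_{\theta\in\Theta_0}\mathbb E\|\hat p_\theta-p_\theta\|_{L^1}$. By Pinsker's inequality and Proposition 2, this is at most
$$|\Theta_0|\,(2CnM^{-c/\log n})^{1/2}\le\epsilon.\qquad∎$$

## S3 Proofs for Section 3.2

By the Cameron–Martin formula, the path $(\xi_t)_{t\le T}$ has density $Z_T(\xi_T)$ with respect to Wiener measure. Given its endpoint, it is therefore a Brownian bridge. It is also Markov, and the law of $\xi_{t+s}$ given $\xi_t=y$ is
$$\pi_y(dy')=\frac{Z_{t+s}(y')\,\varphi_s(y'-y)}{Z_t(y)}\,dy'.\tag{9}$$
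The process $m_t(\xi_t)=\mathbb E(X\mid\xi_u,\,u\le t)$ is a martingale.

We first show that functions orthogonal to polynomials are strongly damped by extra noise.

**Lemma S3.** *Let $0<T\le1$. Let $\phi$ be a tame function of $y$, orthogonal in $L^2(\nu_T)$ to all polynomials of degree less than $k$. Put $\Phi_t(y)=\mathbb E\{\phi(\xi_T)\mid\xi_t=y\}$. Then, for $0<t<T$,*
$$\|\Phi_t\|_t^2\le(t/T)^{ke^{-2\kappa}}\|\phi\|_T^2.$$

*Proof.* The formula
$$\Phi_t(y)=\int\mathbb E\,\phi\big(y+(T-t)x+W_{T-t}\big)\,dP_{t,y}(x)$$
defines a tame function on $[0,T]\times\mathbb R^n$. By (9), $U=Z\Phi$ satisfies $(\partial_t+\frac12\Delta)U=0$, so $\mathcal D\Phi=0$. Furthermore,
$$U_0(y)=e^{-|y|^2/(2T)}\int\phi(y')e^{y\cdot y'/T}\,d\nu_T(y').$$
By orthogonality, all derivatives of $U_0$ of order less than $k$ vanish at zero. The heat equation then gives $\partial_t^j\nabla^lU(0,0)=0$ whenever $2j+l<k$. The product rule gives the same for $\Phi=U/Z$.

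Taylor's theorem bounds $|\Phi_t(y)|$ by $(|y|+\sqrt t)^k$ times a polynomial in $|y|$. Thus $\|\Phi_t\|_t^2=O(t^k)$ as $t\to0$. Apply (5) with $\lambda=0$ at the times $(t_1,t,T)$, and let $t_1\to0$. Since $\alpha\to0$ and $\alpha\log t_1\to-e^{-2\kappa}\log(T/t)$, the result follows. ∎

The next lemma combines Appell polynomials with a Poincaré inequality. This device is known from the study of log-concave measures, and we claim no novelty for it.

**Lemma S4.** *Let $t>0$, $0<s\le1/(2\kappa)$ and $t+s\le2$. Let $\psi$ and $f$ be tame scalar functions of $y$, and put $\Psi(y)=\int\psi\,d\pi_y$. For $j\ge0$ and $r\ge1$,*
$$\|\nabla^j\Psi\|_t\le j!\,(2/s)^{j/2}\|\psi\|_{t+s},\tag{10}$$
$$|\langle\psi,f\rangle_{t+s}|\le\sum_{j<r}\frac{s^j}{j!}\|\nabla^j\Psi\|_t\|\nabla^jf\|_{t+s}+(2s)^{r/2}\|\psi\|_{t+s}\|\nabla^rf\|_{t+s}.\tag{11}$$

*Proof.* The negative log density of $\pi_y$ has Hessian at least $(1/s-\kappa)I_n\succeq I_n/(2s)$. The Brascamp–Lieb inequality [5] therefore gives
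$$\operatorname{Var}_{\pi_y}h\le2s\int|\nabla h|^2d\pi_y.\tag{12}$$
Define the tensor-valued polynomials
$$A_j(y')=\nabla_z^j\,\frac{e^{z\cdot y'}}{\int e^{z\cdot x}\,d\pi_y(x)}\bigg|_{z=0}.$$
Then $A_0=1$, and $A_j$ has mean zero under $\pi_y$ for $j\ge1$. For a symmetric tensor $V$ of order $j$,
$$\partial_i(V\cdot A_j)=j\,V_i\cdot A_{j-1},\tag{13}$$
where $V_i$ is $V$ with its first index fixed at $i$. Induction using (12) gives
$$\|V\cdot A_j\|_{L^2(\pi_y)}\le j!\,(2s)^{j/2}|V|.$$

The measure $\pi_{y+sz}$ is the tilt of $\pi_y$ by $e^{z\cdot y'}$. Hence
$$\int\psi A_j\,d\pi_y=s^j\nabla^j\Psi(y).\tag{14}$$
Pairing (14) with symmetric unit tensors gives $|\nabla^j\Psi(y)|\le j!(2/s)^{j/2}\|\psi\|_{L^2(\pi_y)}$. Squaring and integrating over $\nu_t$ proves (10).

For (11), write
$$f=\sum_{j<r}\frac1{j!}\Big(\int\nabla^jf\,d\pi_y\Big)\cdot A_j+f_r.$$
By (13), the derivatives of $f_r$ of orders $0,\dots,r-1$ have mean zero under $\pi_y$, and $\nabla^rf_r=\nabla^rf$. Applying (12) $r$ times gives
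$$\|f_r\|_{L^2(\pi_y)}\le(2s)^{r/2}\|\nabla^rf\|_{L^2(\pi_y)}.$$
Multiply the expansion by $\psi$, integrate over $\pi_y$ using (14), and then integrate over $\nu_t$. The Cauchy–Schwarz and Jensen inequalities give (11). ∎

**Proof of Proposition 3.** The case $t=0$ is trivial. Fix $T\in(0,1]$ and a coordinate $i$, and put $f=m_{T,i}-\mathbb EX_i$. The martingale property and (10), with step $1/(2\kappa)$, give
$$\|\nabla^jf\|_T\le\sqrt\kappa\,j!\,(4\kappa)^{j/2}.$$
Let $\phi$ be the residual of $f$ after projection onto the polynomials of degree less than $k$. Define $\Phi$ as in Lemma S3, and set
$$r=\lceil k^{1/3}\rceil,\qquad s=\frac{T}{64\kappa r^2}.$$
Lemma S3 gives $\|\Phi_{T-s/2}\|_{T-s/2}\le\eta\|\phi\|_T$ with $\eta=\exp(-ck/r^2)$. Applying (10) with step $s/2$, we get
$$\|\nabla^j\Phi_{T-s}\|_{T-s}\le j!\,(4/s)^{j/2}\,\eta\,\|\phi\|_T.$$
Now use (11) with $\psi=\phi$ and $t=T-s$. Since $\langle\phi,f\rangle_T=\|\phi\|_T^2$,
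$$\|\phi\|_T\le\sqrt\kappa\Big\{\eta\sum_{j<r}j!\,(16\kappa s)^{j/2}+r!\,(8\kappa s)^{r/2}\Big\}\le\sqrt\kappa\,(2\eta+2^{-r}).$$
The last step uses $\sqrt{16\kappa s}\le1/(2r)$ and $j!\le r^j$. Both terms are at most $C\exp(-ck^{1/3})$. ∎

**Proof of Proposition 4.** We use the following case of Theorem 11.3 in [17]. Suppose the responses lie in $[-b,b]$ and least squares is performed on $M$ independent pairs over a linear space of dimension $D$. Then the truncated fit has expected squared $L^2$ error at most $Cb^2D(1+\log M)/M$ plus eight times the best squared approximation error.

Here $D\le(n+1)^k$. Truncating $X_i$ changes its regression function by at most $\mathbb EX_i^4/b^2\le Cn^2/\sqrt M$ in squared norm. With $M=(n+1)^{8k}$, Proposition 3 gives
$$\mathbb E\|\hat m_j-m_{t_j}\|_{t_j}^2\le Cn\Big\{\frac{(n+1)^k(1+\log M)+n^2}{\sqrt M}+e^{-ck^{1/3}}\Big\}\le Cne^{-ck^{1/3}}.\tag{15}$$

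Condition on the fitted functions. When $Y\sim p$, the bridge in Algorithm 1 is distributed as $(\xi_{t_j})_j$. Its density with respect to Brownian motion sampled at these times is $Z_1(y_R)$. With respect to the same measure, $e^{\tilde\ell}/\varphi_1(y_R)$ is the density of the Markov chain with increments $\mathcal N(\hat m_j(y_j)/R,\,I_n/R)$. Thus $\delta=\mathbb E\{\log p(Y)-\tilde\ell(Y)\}$ is the divergence between these two laws, and it is nonnegative.

Identity (7), with $Q$ the point mass at zero, gives $\mathbb E\log Z_1(Y)=\frac12\int_0^1\|m_t\|_t^2dt$. Also,
$$\mathbb E\{\hat m_j(\xi_{t_j})\cdot(\xi_{t_{j+1}}-\xi_{t_j})\}=\langle\hat m_j,m_{t_j}\rangle_{t_j}/R.$$
Therefore
$$\delta=\frac12\sum_j\int_{t_j}^{t_{j+1}}\big(\|m_t\|_t^2-\|m_{t_j}\|_{t_j}^2\big)\,dt+\frac1{2R}\sum_j\|\hat m_j-m_{t_j}\|_{t_j}^2.$$
The function $\|m_t\|_t^2$ is nondecreasing, with total increase at most $\operatorname{tr}\operatorname{Cov}X\le\kappa n$. The first term is thus at most $\kappa n/(2R)\le\epsilon/2$. By (15), the second has expectation at most $\epsilon/2$.

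Pinsker's inequality bounds the $L^1$ distance between the two laws by $\sqrt{2\delta}$. Conditioning on the endpoint and averaging over the fits gives the stated $L^1$ bound. The regressions take time polynomial in $n$, $R$, $D$ and $M$. ∎

## S4 Proofs for Section 4

The construction hides a random polynomial of degree $k$ in the simulator. Noise attenuates it only by the factor $2^{-k}$, while it has $n^{\Omega(k)}$ unknown coefficients. The same balance underlies the low-degree learning algorithm of Linial, Mansour and Nisan [20].

**The models.** Let $N=\lfloor\sqrt n\rfloor$, let $k\le n^{1/5}$ be odd, and put $B=\binom Nk$. For large $n$,
$$B\ge(N/k)^k\ge4^kn^{k/4}.\tag{16}$$
For $\omega\in\mathbb R^B$ and $x\in\mathbb R^N$, define
$$h_\omega(x)=B^{-1/2}\sum_{|A|=k}\omega_A\prod_{i\in A}\operatorname{sgn}x_i.$$
Let $\gamma=\mathcal N(0,I_N)$. Under $P_{\omega,\theta}$, the first $N^2$ coordinates form $N$ independent blocks, each with law
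$$(1+\theta\sin h_\omega)\,d\gamma,\qquad|\theta|\le1/2.$$
The remaining coordinates are zero. The block law has total mass one because $h_\omega$ is odd.

Every tilt of a block has density at most $3$ with respect to a Gaussian law with covariance $I_N/(1+t)$. Its covariance is therefore at most $3I_N$. Since also $\mathbb E|X|^2\le3n/2$, we have $P_{\omega,\theta}\in\mathcal C_n(3)$.

**The signal in the data.** Put
$$\rho_\omega=\int h_\omega\sin h_\omega\,d\gamma,\qquad v_\omega=\int h_\omega^2\,d\gamma=|\omega|^2/B.$$
An observed block $Y^{(j)}$ has density $1+u$ with respect to $\gamma'=\mathcal N(0,2I_N)$, where $|u|\le1/2$.

When $\theta=0$, the pairs $(X_i,Y_i)$ in a block are independent, and their signs agree with probability $3/4$. The conditional mean of $h_\omega(Y^{(j)})$ given the latent signs is then $2^{-k}h_\omega(X^{(j)})$. The density $1+\theta\sin h_\omega$ depends only on those signs, so
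$$\mathbb E_{\omega,\theta}\,h_\omega(Y^{(j)})=\int h_\omega u\,d\gamma'=\theta\,2^{-k}\rho_\omega.\tag{17}$$

Give $\omega$ the prior $\mathcal N(0,I_B)$. For almost every $x$, the variable $h_\omega(x)$ is standard normal. Hence $\mathbb E\sin h_\omega(x)=0$, $\mathbb E\rho_\omega=e^{-1/2}$ and $\mathbb Ev_\omega=1$.

**The information in the simulations.** Let $\mathcal S$ consist of $M\ge1$ draws from each of $P_{\omega,1/2}$ and $P_{\omega,-1/2}$. Let $\Gamma$ be the law of $Y$ at $\theta=0$, which does not depend on $\omega$.

**Lemma S5.** *Let $\omega$ be drawn from the prior, and let $Y$ be generated at a fixed $\theta_0\in\{-1/2,1/2\}$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\mathcal S)\,\Vert\,\Gamma\big)\le Mn/B.$$

*Proof.* Given $\omega$, the $(2M+1)N$ blocks of $(\mathcal S,Y)$ are independent. Each has divergence at most $1/4$ from $\gamma$ or $\gamma'$, since $\mathrm{KL}\le\chi^2$. The mutual information between $\omega$ and any collection of these blocks is therefore at most $(2M+1)N/4$.

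Let $\Pi_j$ be the posterior of $\omega$ given $\mathcal S$ and the first $j-1$ observed blocks. Put $\bar f_j=\int\sin h_\omega\,d\Pi_j(\omega)$. The map $\omega\mapsto\sin h_\omega$ is $B^{-1/2}$-Lipschitz into $L^2(\gamma)$ and has prior mean zero. Talagrand's inequality [26] states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the divergence from it. Hence
$$\mathbb E\|\bar f_j\|_{L^2(\gamma)}^2\le\frac2B\,\mathbb E\,\mathrm{KL}\big(\Pi_j\Vert\mathcal N(0,I_B)\big)\le\frac{(2M+1)N}{2B}.$$
The conditional law of the $j$-th latent block is $(1+\theta_0\bar f_j)\,d\gamma$. The conditional law of $Y^{(j)}$ thus has divergence at most $\|\bar f_j\|^2_{L^2(\gamma)}/4$ from $\gamma'$. By the chain rule, the total is at most $(2M+1)N^2/(8B)\le Mn/B$. ∎

**Proof of Proposition 5.** Take $\theta=1/2$, and let $p_\omega$ be the density of $Y$. For $|u|\le1/2$ we have $(1+u)\log(1+u)\ge u+u^2/3$. By (17) and two applications of the Cauchy–Schwarz inequality,
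$$\mathbb E\,\mathrm{KL}(p_\omega\Vert\Gamma)\ge\frac{N4^{-k}}{12}\,\mathbb E\frac{\rho_\omega^2}{v_\omega}\ge\frac{N4^{-k}}{12e}.$$
For any density $\hat p$ computed from $\mathcal S$, Gibbs' inequality and Lemma S5 give $\mathbb E\log(d\hat p/d\Gamma)(Y)\le Mn/B$. Subtracting,
$$\mathcal E(n,M)\ge\frac{N4^{-k}}{12e}-\frac{Mn}B.$$
Let $k$ be the least odd integer that is at least $4+4\log M/\log n$. For large $n$ we have $k\le n^{1/5}$, and (16) gives $Mn/B\le4^{-k}$. Since $4^{-k}\ge4^{-6}M^{-6/\log n}$, the result follows. ∎

**Proof of Proposition 6.** Let $k$ be the largest odd integer not exceeding $\frac18\log_2n$. Let $\mathcal F_n$ consist of the models with $\rho_\omega\ge1/2$ and $v_\omega\le2$.

Bessel's inequality gives
$$|\nabla_\omega\rho_\omega|^2\le B^{-1}\int(\sin h_\omega+h_\omega\cos h_\omega)^2\,d\gamma\le4v_\omega/B.$$
The Gaussian Poincaré inequality then gives $\operatorname{Var}\rho_\omega\le4/B$, while $\operatorname{Var}v_\omega=2/B$. As $e^{-1/2}>1/2$, the prior probability of $\mathcal F_n$ tends to one.

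For the first claim, use
$$\tilde\theta=\frac{2^k}{N\rho_\omega}\sum_{j=1}^Nh_\omega(Y^{(j)}).$$
It is unbiased by (17), and its variance is at most $12\cdot4^k/N=O(n^{-1/4})$.

For the second claim, a simulation at any $\theta$ can be produced from one draw at $1/2$ and one at $-1/2$. Independently for each block, use the first draw with probability $1/2+\theta$ and the second otherwise. Every adaptive estimator is therefore a randomized function of $(\mathcal S,Y)$.

If $M\le n^{(\log n)/25}$, then $Mn/B\to0$ by (16), because $1/(32\log2)>1/25$. By Lemma S5 and Pinsker's inequality, the law of $(\mathcal S,Y)$ is within $o(1)$ in total variation of $\mathrm{Law}(\mathcal S)\otimes\Gamma$ for both values of $\theta_0$. The events $\{|\hat\theta-1/2|<1/2\}$ and $\{|\hat\theta+1/2|<1/2\}$ are disjoint. The probability of success, averaged over $\omega$ and the two values of $\theta_0$, is thus at most $1/2+o(1)$. Restricting the prior to $\mathcal F_n$ changes this average by $o(1)$. ∎
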